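\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Vind}{V^{\mathrm{ind}}}

\title{Index Policies Are Not Minimax for Many-Armed Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index policy scores each arm of a bandit from that arm's own history and pulls an arm with the largest score.
We show that no such policy is minimax optimal for finite-horizon Bernoulli bandits with many arms, even to leading order.
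For $K$ arms and horizon $T$, with $K$ and $T/K$ large, every index policy has worst-case regret at least $0.505\sqrt{KT}$.
The indices may depend arbitrarily on the arm, its ordered history, $K$, $T$, and shared randomness.
An explicit policy that redefines its indices twice has worst-case regret at most $0.49\sqrt{KT}$.
Hence the multi-armed minimax problem cannot be solved by ranking the arms through separate single-arm problems.
Both bounds are nearly sharp: a one-parameter index attains $0.53\sqrt{KT}$, and no policy improves on $0.451\sqrt{KT}$.
The obstruction is that an arm cannot learn from its own history how good the other arms are.
When the best mean is known and belongs to a single arm, we prove that one randomized index is exactly minimax for long-run regret, for all numbers of arms at once.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a decision maker divides $T$ pulls among $K$ arms with unknown means.
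Performance is measured by regret, the expected reward forgone by not always pulling a best arm.
A decision maker who does not trust any prior seeks a minimax policy, that is, a policy whose largest regret over all mean vectors is as small as possible.
For Bernoulli arms, such a policy solves a semi-infinite linear program, but the program has on the order of $T^{2K}$ variables \citep{LWKW}.

The Bayesian problem faces the same growth in size, and there it has a celebrated remedy.
With independent arms and geometric discounting, one may solve a stopping problem for each arm separately, turn the solution into an index, and always pull an arm with the largest index \citep{Gittins}.
\citet{LWKW} recently carried this plan over to the minimax criterion.
They solve the minimax problem of one unknown arm against a known reward, build an index from the solution, and prove regret of the optimal order $\sqrt{KT}$.
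In their two-arm experiments, the index policy is roughly ten percent worse than a numerically computed minimax policy.
One may hope that a better single-arm problem, or a better way of turning it into an index, would remove such a loss.
This leads to the following question:
\begin{center}
\fbox{\emph{Is there a Gittins theorem for minimax regret, at least to leading order?}}
\end{center}

We show that there is not.
Let $V_{K,T}$ be the minimax regret, and let $\Vind_{K,T}$ be the smallest worst-case regret among index policies.
We prove that there is a constant $K_0$ such that, whenever $K\ge K_0$ and $T\ge K_0K$,
\begin{equation}\label{eq:main}
0.451\sqrt{KT}\le V_{K,T}\le 0.49\sqrt{KT}
\qquad\text{and}\qquad
0.505\sqrt{KT}\le \Vind_{K,T}\le 0.53\sqrt{KT}.
\end{equation}
Restricting attention to index policies therefore raises the minimax regret by at least $3\%$ and at most $18\%$.
In particular, \eqref{eq:main} determines the best guarantee available to any index construction to within $5\%$.

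The lower bound for indices uses simple instances.
All arms share a baseline mean, except for one arm that is slightly better.
The pulls of the many ordinary arms soon reveal the baseline, but an index cannot use this information.
Indeed, an index policy amounts to a single increasing chain of single-arm stopping rules, and the same chain must serve every baseline.
Of any two rules in the chain, one always stops no later than the other.
We apply this observation to a rule used early at one baseline and a rule used late at a higher baseline.
It shows that a policy that finds the better arm reliably by the end must search inefficiently at the beginning.

The policy that beats all indices removes this defect.
It starts with an index that grants each arm a fixed credit of rewards.
After $40\%$ of the horizon, it reads off the level to which the indices have fallen.
It then uses this level as a common price per pull and follows the arm with the largest net profit.
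The analysis covers every mean vector, including those with several unusually good arms that hide a better one.

We complement this result with a positive one.
If the best mean is known and is attained by exactly one arm, then an index policy is exactly minimax for long-run regret.
Its index does not depend on $K$, and the minimax value is $K-1$ times the two-arm value.

Our results have three limits.
We do not estimate $K_0$, so \eqref{eq:main} leaves the question open for small $K$.
We do not determine the exact constants.
Finally, the lower bound concerns indices in the sense of Gittins, which change only when their arm is pulled; it does not cover scores that also depend on the current round.

Section~\ref{sec:lit} discusses earlier work.
Section~\ref{sec:model} sets up the model and two single-arm estimates.
Section~\ref{sec:lower} proves the lower bound for indices, Section~\ref{sec:upper} proves both upper bounds, and Section~\ref{sec:known} treats a known best mean.
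Auxiliary proofs and the evaluation of the constants are in the appendix.

\section{Literature review}\label{sec:lit}

We first describe the constructions on which our policies draw, and then what is known about the optimality of indices.

\subsection{Index constructions.}
Many policies of minimax order are index policies in our sense.
Examples are MOSS \citep{MOSS}, the known-horizon form of KL-UCB-Switch \citep{GHMS}, and the policy of \citet{LWKW}.
The last of these caps its index by a reward-shortfall bound of the form $(s+b)/n$, where $s$ counts the successes in $n$ pulls.
We use this cap as an index in its own right, together with the two estimates that \citet{LWKW} give for the associated stopping rule.
A similar ratio appears in the regret balancing method of \citet{APP}.

The second stage of our policy is a classical rule for finding one good arm among identical bad ones.
When both means are known, it is optimal to pull the arm with the largest likelihood ratio \citep{Feldman,Rodman}; see \citet{Zigangirov} and \citet{CK} for related search problems.
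Our contribution is to obtain the price for this rule from the data, and to control the resulting policy on all instances.

\subsection{Optimality and leading constants.}
The leading constant of the minimax regret has mostly been studied for one or two unknown arms \citep{Vogel,Bather,Adusumilli}.
For general $K$, \citet{LWKW} prove the bound $4.45\sqrt{KT}+10.75K$, report the coefficient $1.51$ under a different tuning, and quote the lower bound $0.1365\sqrt{KT}$ from \citet{CBL}.
A mirror descent policy, which is not an index policy, achieves $\sqrt{2KT}+O(K)$ \citep{ZL}.
These bounds are too far apart to separate index policies from the rest.

It is classical that the Bayesian index theorem fails without geometric discounting \citep{BF}.
That failure concerns exact optimality under a given prior, and it does not preclude minimax optimality to leading order.
\citet{CT} prove a version of the Gittins theorem under ambiguity, for a criterion based on nonlinear expectations of rewards.
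The closest negative result is due to \citet{GK}.
They show that horizon-free indices that depend only on an arm's own history cannot have polylogarithmic regret.
Like ours, their proof exploits the fact that one index must serve several instances.
Our indices are tuned to $K$ and $T$ and do attain the optimal order, so the separation has to be found in the constant.

The description of an index policy by nested stopping rules is the prevailing-charge idea of \citet{Weber}.
Our result for a known best mean rests on the priority theorem of \citet{Klimov}.
That long-run regret can be finite in this setting is known \citep{BPR}.

\section{The Model and Two Single-Armed Estimates}\label{sec:model}

\subsection{Model and index policies}

Arm $k\in[K]$ produces independent rewards $z_{k,1},z_{k,2},\dots\sim\operatorname{Ber}(p_k)$, independently of the other arms.
In each of $T$ rounds, a policy chooses an arm using past observations and its own randomization, and it observes that arm's next reward.
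Its regret $R_T(\pi,\mathbf p)$ is $T\max_kp_k$ minus its expected total reward.
The minimax regret is $V_{K,T}:=\inf_\pi\sup_{\mathbf p\in[0,1]^K}R_T(\pi,\mathbf p)$.

\begin{definition}\label{def:index}
An \emph{index policy} draws a seed $\omega$, independent of the rewards, before the first round.
It gives arm $k$ the index $I_k(h,\omega)\in[-\infty,\infty]$, where $h$ is the ordered list of rewards observed from that arm.
In each round it pulls an arm with the largest index, breaking ties by an ordering of the arms that may depend on $\omega$.
\end{definition}

The functions $I_k$ and the law of $\omega$ may depend on $K$ and $T$.
We impose no monotonicity, symmetry, or computability.
We write $\Vind_{K,T}$ for the infimum of the worst-case regret over index policies.

\subsection{Rescaled units}

Put $H:=T/K$.
We give each pull the \emph{duration} $1/H$ and each reward the weight $2/\sqrt H$.
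For a duration $n\in\{0,1/H,2/H,\dots\}$, let
\[
S_k(n):=\frac{2}{\sqrt H}\sum_{i=1}^{nH}z_{k,i},
\qquad
\mu_k:=2\sqrt H\,p_k ,
\]
so that $\E S_k(n)=\mu_kn$.
Let $n_k$ be the duration spent on arm $k$ so far.
At the end of the horizon, $\sum_kn_k=K$, and the rescaled regret is
\[
r(\pi,\bmu):=\frac{2R_T(\pi,\mathbf p)}{\sqrt{KT}}
=\frac1K\sum_{k}\bigl(\max_i\mu_i-\mu_k\bigr)\,\E n_k .
\]
Let $L$ be the smallest duration that is at least $\sqrt K$.
It is long enough to reveal the mean of an arm, yet negligible compared with the total duration $K$.
We write $o(1)$ for a quantity that tends to zero as $\min\{K,H\}\to\infty$, uniformly over the policies and instances under consideration.
We always assume that $K$ and $H$ are sufficiently large.

\subsection{Single-armed stopping rules}

Consider one arm with mean $\mu$ and cumulative reward $S$.
The \emph{reward-shortfall rule} with price $c$ and credit $b\ge0$ stops at
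\[
\tau(c,b):=\inf\{n\ge0:S(n)\le cn-b\}.
\]
This duration is nonincreasing in $c$ and nondecreasing in $b$.

\begin{lemma}\label{lem:shortfall}
\begin{enumerate}
\item[(a)] If $c<\mu$, then $\P(\tau(c,b)<\infty)\le e^{-2b(\mu-c)}$.
\item[(b)] If $\eps>0$, $\mu+\eps\le c\le4\sqrt H$, and $b\le1$, then $b\le(c-\mu)\E\tau(c,b)\le b+4/\sqrt H$.
Moreover, $\E\tau(c,b)^2$ is bounded by a constant depending only on $\eps$.
\item[(c)] For $x>0$, $\P(\sup_{n\ge L}|S(n)/n-\mu|>x)\le2e^{-Lx^2/2}$.
\end{enumerate}
\end{lemma}

The second estimate applies to every stopping rule.
We allow a rule to use auxiliary randomness whose law does not depend on the arm's mean.
A subscript on $\P$ or $\E$ indicates that mean.

\begin{lemma}\label{lem:kl}
Fix $A>0$.
There is $\eta=o(1)$, $\eta\ge 0$, with the following property.
If $m,v\in[\sqrt H,\sqrt H+A]$ and $\sigma\le L$ is a stopping rule with $\E_m\sigma\le t\le1$, then
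\[
-\log\P_v(\sigma<L)\le \tfrac12\,t\,(v-m)^2+\eta .
\]
\end{lemma}

Lemma~\ref{lem:kl} limits the speed at which any policy can find a single better arm.
This gives the first inequality in \eqref{eq:main}.

\begin{proposition}\label{prop:general}
If $K$ and $H$ are sufficiently large, then $V_{K,T}\ge0.451\sqrt{KT}$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:single}.

\section{From Single-Armed Stopping Rules to a Lower Bound for All Indices}\label{sec:lower}

Throughout this section, we fix an index policy $\pi$ and a value of its seed.
All estimates are uniform in both.

\subsection{The chain of stopping rules}

List all pairs $(k,h)$, with $h$ of length less than $T$, in order of decreasing index.
Resolve ties between arms as the policy does, and ties within an arm arbitrarily.
The position of a pair in the list is its \emph{rank}.
The policy always pulls the arm whose current pair has the smallest rank.

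For $j$ between $0$ and the length of the list, let $\sigma_k^j$ be the first duration $n<L$ at which the pair of arm $k$ has rank greater than $j$.
Set $\sigma_k^j=L$ if there is no such duration.
This is a stopping rule for arm $k$ alone, and it increases from $0$ to $L$ as $j$ grows.
Define
\[
u_j(m):=\frac1K\sum_k\E_m\sigma^j_k,
\qquad
q_j(v):=\frac1K\sum_k\P_v(\sigma_k^j<L).
\]
Then $u_j$ is nondecreasing in $j$, and $q_j$ is nonincreasing in $j$.
For $t\in[0,1]$, let $j(m,t)$ be the largest $j$ with $u_j(m)\le t$.
Increasing $j$ by one changes the rule of at most one arm, so
\begin{equation}\label{eq:u}
t-L/K\le u_{j(m,t)}(m)\le t .
\end{equation}

Let $\bmu^{m,k}$ be the instance in which arm $k$ has mean $m+2$ and all other arms have the \emph{baseline} mean $m$.
In the original units, the gap is $\sqrt{K/T}$.

\begin{lemma}\label{lem:chain}
$\displaystyle\frac1K\sum_kr(\pi,\bmu^{m,k})\ge2\int_0^1q_{j(m,t)}(m+2)\,dt-o(1)$.
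\end{lemma}

\begin{proof}
Draw $k$ uniformly, and let $N$ be the fraction of rounds spent on the other arms.
The left side equals $2\E N$.
Fix $t$, and put $j=j(m,t)$ and $\gamma=(L/K)^{1/3}$.
Given $k$, the sum $U=K^{-1}\sum_{i\ne k}\sigma_i^j$ has independent terms.
By \eqref{eq:u}, its mean is at least $t-2L/K$ and its variance is at most $L/K$.
Chebyshev's inequality gives $\P(U<t-3\gamma)\le\gamma$.

Suppose that $\sigma_k^j<L$.
If arm $k$ is never pulled beyond duration $\sigma_k^j$, then $N\ge1-L/K$.
Otherwise, it is at some point pulled from a pair of rank greater than $j$.
At that moment, every other arm also has rank greater than $j$, so $N\ge U$.
Hence $\P(N\ge t-3\gamma)\ge q_j(m+2)-\gamma$.
Integrating over $t$ proves the lemma.
\end{proof}

\subsection{Comparing two baselines}

Fix $A\ge2$, and take $\eta$ from Lemma~\ref{lem:kl} with $A+4$ in place of $A$.
For $m\in[\sqrt H,\sqrt H+A+2]$, define
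\[
g(m,t):=\bigl(-\log q_{j(m,t)}(m+2)-\eta\bigr)_+,
\qquad
\theta(m):=g(m,1).
\]
The function $g$ is nondecreasing in $t$ and measures the progress of the search: after a fraction $t$ of the horizon, the better arm is still overlooked with probability about $e^{-g(m,t)}$ or more.
The next lemma is the key restriction on index policies.

\begin{lemma}\label{lem:conflict}
We have $g(m,t)\le2t$.
Moreover, for all $m\in[\sqrt H,\sqrt H+A]$, $d\in[0,2]$, and $t\in[0,1]$,
\begin{equation}\label{eq:conflict}
g(m,t)\le\tfrac12(2-d)^2
\qquad\text{or}\qquad
\theta(m+d)\le\tfrac12\,t\,(2+d)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kl} to the rule $\sigma_k^{j(m,t)}$ with a uniformly random $k$.
For $v\in[\sqrt H,\sqrt H+A+4]$, this gives
\begin{equation}\label{eq:cross}
-\log q_{j(m,t)}(v)\le\tfrac12\,t\,(v-m)^2+\eta .
\end{equation}
The choice $v=m+2$ proves the first claim.

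Now put $j=j(m,t)$ and $j'=j(m+d,1)$.
If $j\le j'$, then $q_j(m+2)\ge q_{j'}(m+2)$.
Using \eqref{eq:cross} at baseline $m+d$ and time $1$ gives the first alternative.
If $j>j'$, then $q_{j'}(m+d+2)\ge q_j(m+d+2)$.
Using \eqref{eq:cross} at baseline $m$ and time $t$ gives the second.
\end{proof}

For example, take $d=2$.
Then the search at baseline $m$ makes no progress at all before time $\theta(m+2)/8$.
Reliability at one baseline is thus paid for by delay at another.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
If $K$ and $H$ are sufficiently large, then $\Vind_{K,T}\ge0.505\sqrt{KT}$.
\end{theorem}

\begin{proof}
For $x\ge0$, let $t_m(x)$ be the Lebesgue measure of $\{t\in[0,1]:g(m,t)\le x\}$.
Since $q_{j(m,t)}(m+2)\ge e^{-g(m,t)-\eta}$, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:layer}
\frac1K\sum_kr(\pi,\bmu^{m,k})\ge2\int_0^\infty e^{-x}\,t_m(x)\,dx-o(1).
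\end{equation}
We split the integral at $x=0.6$.

\emph{Large values of $x$.}
We have $0\le\theta\le2$.
Also, $t_m(x)\ge x/2$ for $x\le2$, and $t_m(x)=1$ for $x\ge\theta(m)$.
The range $x\ge0.6$ therefore contributes at least $\Gamma(\theta(m))$, where
\[
\Gamma(\theta):=
\begin{cases}
2e^{-0.6},&0\le\theta\le0.6,\\
1.6\,e^{-0.6}+(1-\theta)e^{-\theta},&0.6\le\theta\le2 .
\end{cases}
\]

\emph{Small values of $x$.}
For $x\le0.6$, choose $d=2-\sqrt{2x}$.
The first alternative in \eqref{eq:conflict} then reads $g(m,t)\le x$.
It must hold whenever the second fails, so
\[
t_m(x)\ge\frac{2\,\theta(m+d)}{(4-\sqrt{2x})^2}.
\]
The right side is at most one.

\emph{Averaging over the baseline.}
Draw $m$ uniformly from $[\sqrt H,\sqrt H+A]$.
Since $\theta$ and $d$ lie in $[0,2]$, we have $\E\theta(m+d)\ge\E\theta(m)-4/A$.
The average of \eqref{eq:layer} is therefore at least
\[
\min_{0\le\theta\le2}\{\alpha\theta+\Gamma(\theta)\}-\frac{4\alpha}{A}-o(1),
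\qquad
\alpha:=\int_0^{0.6}\frac{4e^{-x}}{(4-\sqrt{2x})^2}\,dx .
\]
Appendix~\ref{app:constants} shows that the minimum exceeds $1.011$.
Choose $A$ large, and then $K$ and $H$ large.
For every value of the seed, the rescaled regret averaged over $(m,k)$ is then at least $1.01$.
The same holds after averaging over the seed, so the worst-case regret is at least $1.01\cdot\frac12\sqrt{KT}$.
\end{proof}

\section{The Repriced Policy and Its Regret Guarantee}\label{sec:upper}

\subsection{The repriced policy}

Algorithm~\ref{alg:policy} has two credits $0<B\le Y\le1$ and a margin $0<\eps<B/4$.
In Stages 1 and 3, the \emph{level} of a round is the largest index in that round.

\begin{algorithm}[htbp]
\caption{Repriced policy $\pi_{B,Y,\eps}$}\label{alg:policy}
\begin{description}
\item[Stage 1.] In the first $\lfloor TB/Y\rfloor$ rounds, pull an arm with the largest index $(S_k(n_k)+B)/n_k$, read as $+\infty$ when $n_k=0$.
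Let $c^\circ$ be the lowest level in this stage.
\item[Stage 2.] Set the price $\hat c:=c^\circ+3\eps$.
The \emph{profit} of arm $k$ is $S_k'-\hat c\,n_k'$, where $S_k'$ and $n_k'$ are its reward and duration within this stage.
Pull an arm with the largest profit, as long as that profit exceeds $-(Y-B)$.
\item[Stage 3.] Pull an arm with the largest index $(S_k(n_k)+Y)/n_k$.
\item[Commitment.] As soon as some arm reaches $n_k=L$, in any stage, leave the stages and pull that arm in all remaining rounds.
\end{description}
\end{algorithm}

We use $B=0.36$ and $Y=0.9$.
In the original units, Stage 1 then lasts $0.4T$ rounds and ranks an arm with $s$ successes in $n$ pulls by $(s+0.18\sqrt{T/K})/n$.
Stage 2 continues until every arm has lost $0.27\sqrt{T/K}$ at the frozen price.
The policy escapes Lemma~\ref{lem:conflict} because the rules it uses at different baselines are not nested.

If $B=Y$, then Stage 1 fills the whole horizon.
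The policy is then an index policy, with index $+\infty$ once $n_k\ge L$.

\subsection{Performance of the policy}

For $z\ge0$, define
\begin{align*}
J(z)&:=\int_0^z\frac{ue^{-u}}{2BY+z-u}\,du,
\qquad
F_1(z):=B+BJ(z)+\frac{ze^{-z}}{2B},\\
F_2(z)&:=B+BJ(z)+\frac{ze^{-z}}{2Y}+\Bigl(\frac1{2Y}+\frac Bz\Bigr)\bigl(e^{-z}-e^{-Yz/B}\bigr),
\end{align*}
with $F_2(0):=Y$ by continuity.

\begin{theorem}\label{thm:upper}
For fixed $B$, $Y$, and $\eps$,
\[
\sup_{\bmu}r(\pi_{B,Y,\eps},\bmu)\le\sup_{z\ge0}\max\{F_1(z),F_2(z)\}+6\eps+\frac{\eps^2}{2B}+o(1).
\]
The supremum over $z$ is less than $0.98$ for $(B,Y)=(0.36,0.9)$, and less than $1.06$ for $B=Y=0.45$.
\end{theorem}

Taking $\eps$ small, and combining this with Proposition~\ref{prop:general} and Theorem~\ref{thm:lower}, gives our main result.

\begin{corollary}\label{cor:main}
There is $K_0$ such that \eqref{eq:main} holds whenever $K\ge K_0$ and $T\ge K_0K$.
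In particular,
\[
1.03\le\Vind_{K,T}/V_{K,T}\le1.18 .
\]
\end{corollary}

\begin{remark}
Corollary~\ref{cor:main} also holds for the class of all reward distributions on $[0,1]$.
The lower bounds use only Bernoulli arms.
For the upper bounds, replace each reward $y$ by a $\operatorname{Ber}(y)$ draw, as in \citet{AG}.
The auxiliary draws can be made part of the seed, so an index policy remains an index policy.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

Label the arms so that $\mu_1\ge\dots\ge\mu_K$, and write $\tau_k(c,b)$ for the reward-shortfall rule of arm $k$.
With $n_k$ denoting the final durations, define
\[
\Lambda:=\frac1K\sum_{k\ge2}\bigl(\mu_1n_k-S_k(n_k)\bigr),
\qquad
N:=\frac1K\sum_{k\ge2}n_k\le1 .
\]
Wald's identity gives $r=\E\Lambda$.
We bound $\Lambda$ along each path, locate the price, and then treat Stages 1 and 2 in turn.

\subsubsection*{A pathwise bound}

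Put
\[
Z:=\max_k\sup_{n\ge L}|S_k(n)/n-\mu_k|,
\qquad
\zeta:=2Z+2/L+4/\sqrt H .
\]
By Lemma~\ref{lem:shortfall}(c) and a union bound, $\E Z=O(\sqrt{\log K/L})$.
Hence $\E\zeta=o(1)$.

\begin{lemma}\label{lem:path}
Let $c\le\mu_1$, and suppose that all levels in Stage 1 are at least $c$.
Then
\[
\Lambda\le b+(\mu_1-c)N+\zeta
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $b=B$, and Stage 2 is not entered;
\item[(b)] $b\in[B,Y]$, Stage 3 is not entered, and every pull in Stage 2 is made at a profit of at least $B-b$;
\item[(c)] $b=Y$, and all levels in Stage 3 are at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
One pull increases $cn-S_k(n)$ by at most $\mu_1/H\le2/\sqrt H$.
Before each pull in Stage 1, this quantity is at most $B$.
Since $\hat c\ge c$, it is at most $b+2/\sqrt H$ before each pull in Stage 2.
Before each pull in Stage 3, it is at most $Y$.
Thus $cn_k-S_k(n_k)\le b+4/\sqrt H$ for every arm, up to and including the moment of commitment.

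If the policy commits to arm $k$, it follows that $S_k(L)/L\ge c-2/L$.
Then $S_k(n)/n\ge c-2/L-2Z$ for all $n\ge L$.
Summing over $k\ge2$ proves the claim.
\end{proof}

Let
\[
D:=\sup_{n>0}\Bigl(\mu_1-\frac{S_1(n)+B}{n}\Bigr)_+ .
\]
Lemma~\ref{lem:shortfall}(a) gives $\P(D>x)\le e^{-2Bx}$.
Every level is at least $\mu_1-D$, so Lemma~\ref{lem:path}(c) yields $\Lambda\le Y+D+\zeta$ on all paths.
By the Cauchy--Schwarz inequality, an event of probability $o(1)$ therefore contributes at most $o(1)$ to $\E\Lambda$.

\subsubsection*{Locating the price}

Let $M=\lceil K^{1/4}\rceil$, and let $c_*>\mu_{M+1}$ be the unique solution of
\begin{equation}\label{eq:cstar}
\frac1K\sum_{k>M}\frac1{c_*-\mu_k}=\frac1Y .
\end{equation}
The next lemma is proved in Appendix~\ref{app:concentration}.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, both of the following hold:
\begin{align}
\frac1K\sum_k\min\{\tau_k(c_*+x,b),L\}&\le\frac b{Y+x}+\eps^2
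&&\text{for all }x\ge\eps,\ b\in[0,1],\label{eq:G1}\\
\frac1K\sum_k\tau_k(c_*-2\eps,b)&>\frac bY
&&\text{for }b\in\{B,Y\}.\label{eq:G2}
\end{align}
\end{lemma}

Call this event $\mathcal G$.
We use two facts about Stage 1.
If the current level is at most $c$, then $n_k\ge\tau_k(c,B)$ for all $k$; the same is true in Stage 3 with $Y$ in place of $B$.
If all levels so far exceed $c$, then $n_k\le\tau_k(c,B)$ for all $k$.
They have the following consequences on $\mathcal G$.
\begin{enumerate}
\item[(P1)] All levels in Stages 1 and 3 exceed $c_*-2\eps$.
This follows from \eqref{eq:G2}.
\item[(P2)] If Stage 1 ends without commitment, then $c^\circ\le c_*+\eps$.
This follows from \eqref{eq:G1}, because $B/(Y+\eps)+\eps^2<B/Y-1/T$ for large $T$.
\end{enumerate}

Put $\delta:=\mu_1-c_*-4\eps$.
If $\delta\le0$, apply Lemma~\ref{lem:path}(c) with $c=\min\{\mu_1,c_*-2\eps\}$.
This gives $\Lambda\le Y+6\eps+\zeta$ on $\mathcal G$, which suffices because $F_2(0)=Y$.
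From now on, assume $\delta>0$, and write $\zeta':=6\eps+\eps^2D+\zeta$.

\subsubsection*{The first stage}

Another good arm may halt the descent of the level before arm 1 does.
The depth at which this happens is
\[
\xi:=\min\bigl\{\delta,\ \inf\{x\ge0:\tau_k(\mu_1-x,B)\ge L\text{ for some }k\ge2\}\bigr\}.
\]
It is independent of $D$.
On $\mathcal G$ there are three cases.

\emph{Case 1: $D<\xi$.}
Take $x\in(D,\xi)$ and $c=\mu_1-x$.
The index of arm 1 always exceeds $c$, and hence so does the level.
By (P2), commitment occurs in Stage 1.
Every arm $k\ge2$ has $n_k\le\tau_k(c,B)<L$, so the policy commits to arm 1.
By \eqref{eq:G1}, $N\le B/(Y+\delta-x)+\eps^2$.
Applying Lemma~\ref{lem:path}(a) and letting $x\downarrow D$ gives
\[
\Lambda\le B+\frac{BD}{Y+\delta-D}+\zeta'.
\]

\emph{Case 2: $\xi\le D$ and $\xi<\delta$.}
Take $x\in(\xi,\delta)$ and $c=\mu_1-x$.
Some arm has an index above $c$ at all durations below $L$.
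Again the level stays above $c$, and commitment occurs in Stage 1.
Using $N\le1$ and letting $x\downarrow\xi$ gives $\Lambda\le B+\xi+\zeta'$.

\emph{Case 3: $\xi=\delta\le D$.}
If Stage 2 is not entered, then (P1) and Lemma~\ref{lem:path}(a) give $\Lambda\le B+\delta+\zeta'$.
It remains to treat the paths that enter Stage 2.

\subsubsection*{The second stage}

Let $\mathcal F$ be the history of Stage 1.
Let $\mathcal E\in\mathcal F$ be the event that Stage 2 is entered with $c^\circ\in(c_*-2\eps,c_*+\eps]$.
By (P1) and (P2), every path in $\mathcal G$ that enters Stage 2 lies in $\mathcal E$.
On $\mathcal E$, every arm has $\tau_k(c_*+\eps,B)<L$, so $\xi=\delta\le D$.
Also, $\hat c>c_*+\eps$ and $\mu_1-\hat c\ge\delta$.

Given $\mathcal F$, the unobserved rewards are again independent Bernoulli sequences with the same means.
We mark quantities built from them with a prime.
Let $\mathcal G'$ be the event that they satisfy \eqref{eq:G1}; it has probability $1-o(1)$.
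Let $n_k^\circ$ be the duration of arm $k$ after Stage 1, and define on $\mathcal E$
\begin{align*}
D'&:=\sup_{n\ge0}\bigl(\hat cn-S_1'(n)\bigr),\\
\xi'&:=\min\bigl\{Y-B,\ \inf\{b\ge0:n_k^\circ+\tau_k'(\hat c,b)\ge L\text{ for some }k\ge2\}\bigr\}.
\end{align*}
These variables are conditionally independent given $\mathcal F$, and $\P(D'>b\mid\mathcal F)\le e^{-2\delta b}$.

We claim that $\Lambda\le\Psi+\zeta'$ on $\mathcal E\cap\mathcal G\cap\mathcal G'$, where
\[
\Psi:=
\begin{cases}
(1+\delta/Y)(B+D'),&D'<\xi',\\
B+\xi'+\delta,&D'\ge\xi' .
\end{cases}
\]
We apply Lemma~\ref{lem:path} with $c=c_*-2\eps$, so that $\mu_1-c=\delta+6\eps$.
If $D'<\xi'$, take $b\in(D',\xi')$.
The profit of arm 1 stays above $-b$.
Hence Stage 3 is not entered, each other arm has $n_k'\le\tau_k'(\hat c,b)$, and none of them reaches $L$.
It follows that $N\le(B+b)/Y+\eps^2$, and the claim follows from part (b) of the lemma and $\delta\le D$ as $b\downarrow D'$.
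If $\xi'\le D'$ and $\xi'<Y-B$, take $b\in(\xi',Y-B)$.
Some arm keeps its profit above $-b$ until it reaches $L$, so part (b) applies with $N\le1$ as $b\downarrow\xi'$.
If $\xi'=Y-B\le D'$, use part (c).

For fixed $\xi'$, the variable $\Psi$ is nondecreasing in $D'$.
We may therefore bound its expectation by replacing $D'$ with an exponential variable of rate $2\delta$.
Given $\mathcal F$ and $\xi'=\beta$, the resulting bound is
\[
w(\beta):=\Bigl(1+\frac\delta Y\Bigr)\Bigl(B+\frac{1-e^{-2\delta\beta}}{2\delta}\Bigr)
+\delta\Bigl(1-\frac{B+\beta}Y\Bigr)e^{-2\delta\beta}.
\]
Its derivative is $e^{-2\delta\beta}\bigl[1-2\delta^2\bigl(1-(B+\beta)/Y\bigr)\bigr]$, and the bracket increases with $\beta$.
Thus $w$ is largest at an endpoint of $[0,Y-B]$.
On $\mathcal E$, we obtain
\begin{equation}\label{eq:W}
\E[\Psi\mid\mathcal F]\le W:=\max\{w(0),w(Y-B)\},
\qquad w(0)=B+\delta .
\end{equation}

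\subsubsection*{Combining the stages}

Let $\Phi$ equal $B+BD/(Y+\delta-D)$, $B+\xi$, and $W$ in Cases 1, 2, and 3, respectively.
We have shown that, on $\mathcal G\cap\mathcal G'$,
\[
\Lambda\le\Phi+\mathbf 1_{\mathcal E}(\Psi-W)+\zeta'.
\]
The right side is nonnegative on all paths, since $\Phi=W$ on $\mathcal E$.
By \eqref{eq:W},
\[
r\le\E\Phi+6\eps+\frac{\eps^2}{2B}+o(1).
\]
For fixed $\xi$, the variable $\Phi$ is nondecreasing in $D$, so we may replace $D$ with an exponential variable of rate $2B$.
Moreover, $\xi\le\delta$ implies
\[
\int_0^\xi\frac{Bx}{Y+\delta-x}\,2Be^{-2Bx}\,dx\le BJ(2B\xi).
\]
If $\xi<\delta$, it follows that $\E[\Phi\mid\xi]\le F_1(2B\xi)$.
If $\xi=\delta$, then with $z=2B\delta$,
\[
\E[\Phi\mid\xi]\le B+BJ(z)+e^{-z}(W-B)=\max\{F_1(z),F_2(z)\}.
\]
This proves the bound in Theorem~\ref{thm:upper}.
The two suprema are evaluated in Appendix~\ref{app:constants}.
\qed

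\section{An Exact Index Theorem When the Best Mean Is Known}\label{sec:known}

The proof of Theorem~\ref{thm:lower} shifts all means together.
We now give a setting in which such a shift is impossible and a minimax index theorem holds exactly.

Return to the original units.
Fix $p^\star\in(0,1]$ and a nonempty set $\mathcal Q\subseteq(0,p^\star)$.
Consider the instances in which one arm has mean $p^\star$ and the others have arbitrary means in $\mathcal Q$.
Let $U_K\in[0,\infty]$ be the minimax value, over these instances, of the long-run regret $\lim_{T\to\infty}R_T$.

A total order on the finite reward histories defines an index policy: pull the arm whose history comes first.
We break ties by a uniformly random ordering of the arms, drawn at the start.

\begin{theorem}\label{thm:known}
There is a random order on the reward histories, depending only on $p^\star$ and $\mathcal Q$, whose index policy is minimax for every $K\ge2$.
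Moreover, $U_K=(K-1)U_2$.
\end{theorem}

The proof uses the following priority theorem \citep{Klimov,Weiss,BNM}.
Finitely many jobs move independently through a finite set of classes.
Serving a job of class $h$ takes time $s(h)>0$, after which the job changes class or leaves according to fixed probabilities.
Every job leaves after a bounded number of services.
One server works without idling or preemption, and each job present in class $h$ costs $\ell(h)$ per unit of time.
Then some fixed priority order of the classes minimizes the expected total cost.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
For a finitely supported law $\nu$ on $\mathcal Q$, consider the prior under which the best arm is uniformly distributed and the other means are independent with law $\nu$.
Let $\beta(\nu)$ be the least long-run Bayes regret for two arms, and let $\beta^\star=\sup_\nu\beta(\nu)$.

\emph{Step 1: $U_K\ge(K-1)\beta^\star$.}
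Take a $K$-arm policy with finite Bayes regret under $\nu$.
It pulls the best arm infinitely often almost surely.
Let $\rho_{jk}$ be the expected regret due to arm $k$, given that arm $j$ is best.
For a pair $\{j,k\}$, simulate the other arms from $\nu$ and omit their rounds.
This produces a two-arm policy, so $\rho_{jk}+\rho_{kj}\ge2\beta(\nu)$.
Summing over pairs gives $K^{-1}\sum_{j\ne k}\rho_{jk}\ge(K-1)\beta(\nu)$.

\emph{Step 2: a good order for each prior.}
Let $P_q(h)$ be the probability of the history $h$ under the mean $q$, and define
\[
f(h):=\int P_q(h)\,\nu(dq),
\quad
\ell(h):=\frac{P_{p^\star}(h)}{f(h)},
\quad
s(h):=\frac1{f(h)}\int(p^\star-q)P_q(h)\,\nu(dq).
\]
Use the reference law under which two arms have independent means drawn from $\nu$.
Their histories are then independent Markov chains.
By a change of measure, twice the Bayes regret equals the reference expectation of
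\[
\sum_t s(\text{history of the arm pulled in round }t)\cdot\ell(\text{history of the other arm}).
\]
This is the waiting cost of two jobs with service times $s$ and cost rates $\ell$.

Let a job leave when its history reaches length $n$.
The least expected waiting cost is then at most $2\beta(\nu)$, since one may follow any bandit policy until the first departure, after which no job waits.
The expected cost incurred by jobs in service does not depend on the schedule.
The priority theorem thus yields an order whose Bayes regret in the first $n$ rounds is at most $\beta(\nu)$.

\emph{Step 3: one random order for all means.}
Only finitely many comparisons affect the first $n$ rounds.
By the minimax theorem and Step 2, there is a random order whose two-arm regret in these rounds is at most $\beta^\star$ for every $q\in\mathcal Q$.
The total orders on the countable set of histories form a compact metrizable space, on which finite-horizon regret is continuous.
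Take a weak limit point of these random orders as $n\to\infty$.
Since regret is nondecreasing in the horizon, the limit has two-arm regret at most $\beta^\star$ for every $q$ and every horizon.

\emph{Step 4: more arms.}
Use this random order with $K$ arms.
The pulls of the best arm and any one other arm form an initial segment of the two-arm run on the same rewards.
Each inferior arm therefore contributes at most $\beta^\star$, which matches Step 1.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2020)]{APP}
Abbasi-Yadkori Y, Pacchiano A, Phan M (2020) Regret balancing for bandit and RL model selection. arXiv:2006.05491.
\bibitem[Adusumilli(2025)]{Adusumilli}
Adusumilli K (2025) Risk and optimal policies in bandit experiments. \emph{Econometrica} 93.
\bibitem[Agrawal and Goyal(2012)]{AG}
Agrawal S, Goyal N (2012) Analysis of Thompson sampling for the multi-armed bandit problem. \emph{Conference on Learning Theory}.
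\bibitem[Audibert and Bubeck(2009)]{MOSS}
Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. \emph{Conference on Learning Theory}.
\bibitem[Bather(1983)]{Bather}
Bather JA (1983) The minimax risk for the two-armed bandit problem. \emph{Mathematical Learning Models: Theory and Algorithms} (Springer).
\bibitem[Berry and Fristedt(1985)]{BF}
Berry DA, Fristedt B (1985) \emph{Bandit Problems: Sequential Allocation of Experiments} (Chapman and Hall).
\bibitem[Bertsimas and Ni\~no-Mora(1996)]{BNM}
Bertsimas D, Ni\~no-Mora J (1996) Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Math. Oper. Res.} 21:257--306.
\bibitem[Bubeck et~al.(2013)]{BPR}
Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. \emph{Conference on Learning Theory}.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL}
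Cesa-Bianchi N, Lugosi G (2006) \emph{Prediction, Learning, and Games} (Cambridge University Press).
\bibitem[Chandrasekaran and Karp(2014)]{CK}
Chandrasekaran K, Karp R (2014) Finding a most biased coin with fewest flips. \emph{Conference on Learning Theory}.
\bibitem[Cohen and Treetanthiploet(2022)]{CT}
Cohen SN, Treetanthiploet T (2022) Gittins' theorem under uncertainty. \emph{Electron. J. Probab.} 27.
\bibitem[Feldman(1962)]{Feldman}
Feldman D (1962) Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33:847--856.
\bibitem[Garivier et~al.(2022)]{GHMS}
Garivier A, Hadiji H, M\'enard P, Stoltz G (2022) KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Gittins(1979)]{Gittins}
Gittins JC (1979) Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B} 41:148--177.
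\bibitem[Gore and Kalyanakrishnan(2026)]{GK}
Gore A, Kalyanakrishnan S (2026) Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.
\bibitem[Kaufmann et~al.(2016)]{KCG}
Kaufmann E, Capp\'e O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17.
\bibitem[Klimov(1974)]{Klimov}
Klimov GP (1974) Time-sharing service systems I. \emph{Theory Probab. Appl.} 19:532--551.
\bibitem[Liu et~al.(2026)]{LWKW}
Liu H, Wang Z, Kuhn D, Wiesemann W (2026) Multi-armed Bernoulli bandits via minimax single-arm stopping. arXiv:2609.22690.
\bibitem[Rodman(1978)]{Rodman}
Rodman L (1978) On the many-armed bandit problem. \emph{Ann. Probab.} 6:491--498.
\bibitem[Vogel(1960)]{Vogel}
Vogel W (1960) An asymptotic minimax theorem for the two armed bandit problem. \emph{Ann. Math. Statist.} 31:444--451.
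\bibitem[Weber(1992)]{Weber}
Weber R (1992) On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2:1024--1033.
\bibitem[Weiss(1988)]{Weiss}
Weiss G (1988) Branching bandit processes. \emph{Probab. Engrg. Inform. Sci.} 2:269--278.
\bibitem[Zigangirov(1966)]{Zigangirov}
Zigangirov KS (1966) On a problem in optimal scanning. \emph{Theory Probab. Appl.} 11:294--298.
\bibitem[Zimmert and Lattimore(2019)]{ZL}
Zimmert J, Lattimore T (2019) Connections between mirror descent, Thompson sampling and the information ratio. \emph{Advances in Neural Information Processing Systems} 32.
\end{thebibliography}

\appendix
\section{Auxiliary proofs and calculations}

\subsection{Single-armed estimates and the general lower bound}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:shortfall}]
By Hoeffding's lemma, $\exp\{\lambda(S(n)-\mu n)-\lambda^2n/2\}$ is a supermartingale for every real $\lambda$.
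The maximal inequality gives (a) with $\lambda=-2(\mu-c)$, and (c) with $\lambda=\pm x$.

In (b), Hoeffding's inequality gives $\P(\tau(c,b)>n)\le\exp\{-(\eps n-1)^2/(2n)\}$ for $n>1/\eps$.
This bounds the second moment.
At the stopping time, $cn-S(n)$ lies in $[b,b+c/H]$.
Wald's identity now gives the bounds on the mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Let $p=m/(2\sqrt H)$ and $p'=v/(2\sqrt H)$.
Every $y$ between $p$ and $p'$ satisfies $y(1-y)\ge(1-A^2/H)/4$.
The Bernoulli divergence therefore satisfies
\[
H\kl(p,p')\le\frac{(v-m)^2}{2(1-A^2/H)}.
\]
Put $a=\P_m(\sigma<L)\ge1-1/L$ and $q=\P_v(\sigma<L)$.
Wald's identity and data processing \citep[Lemma~1]{KCG} give $\kl(a,q)\le tH\kl(p,p')$.
On the other hand,
\[
\kl(a,q)\ge a\log(1/q)+a\log a+(1-a)\log(1-a).
\]
Since $a=1-o(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
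Give a uniformly random arm $k$ the mean $\sqrt H+a$, and all others the mean $\sqrt H$.
For $t\in[0,1]$, let $\sigma$ be the duration of arm $k$ after $\lfloor tT\rfloor$ rounds, truncated at $L$.
Regard $k$, the other arms' rewards, and the policy's randomization as auxiliary randomness.
Then $\sigma$ is a stopping rule for arm $k$.
If that arm also had mean $\sqrt H$, the run would be independent of $k$, and $\sigma$ would have mean at most $t$.
Lemma~\ref{lem:kl} thus gives $\P(\sigma<L)\ge e^{-a^2t/2}-o(1)$.
On this event, a fraction of at least $t-o(1)$ of all rounds is spent on inferior arms.
The average rescaled regret is therefore at least $(2/a)(1-e^{-a^2/2})-o(1)$.
At $a=1.6$, the first term exceeds $0.9024$.
\end{proof}

\subsection{Concentration of the total duration}\label{app:concentration}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Put $y_k=1/(c_*-\mu_k)$ for $k>M$, and $y_k=0$ otherwise.
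These numbers have average $1/Y$ by \eqref{eq:cstar}.
In particular, $c_*\le\mu_{M+1}+Y$, so the prices used below are at most $4\sqrt H$ for large $H$.

Fix $x\ge\eps$ and $b\in[0,1]$.
By the concavity of $y/(1+xy)$,
\[
\frac1K\sum_{k>M}\frac1{c_*+x-\mu_k}=\frac1K\sum_k\frac{y_k}{1+xy_k}\le\frac1{Y+x}.
\]
By Lemma~\ref{lem:shortfall}(b), the arms $k>M$ contribute to \eqref{eq:G1} at most a variable with mean at most $b/(Y+x)+o(1)$ and variance $o(1)$.
The other arms contribute at most $ML/K=o(1)$.
Hence \eqref{eq:G1} holds at this point, with $\eps^2/2$ in place of $\eps^2$, with probability $1-o(1)$.
Both sides are nonincreasing in $x$ and nondecreasing in $b$, and $b/(Y+x)\to0$ as $x\to\infty$.
A finite grid of pairs $(x,b)$ therefore gives \eqref{eq:G1} in full.

For \eqref{eq:G2}, suppose first that $\mu_{M+1}\ge c_*-3\eps/2$.
By Lemma~\ref{lem:shortfall}(a), each of the first $M$ arms has $\tau_k(c_*-2\eps,B)=\infty$ with probability at least $1-e^{-B\eps}$.
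Both sums are then infinite with probability $1-o(1)$.
Otherwise, all arms $k>M$ have means at least $\eps/2$ below $c_*-\eps$, and
\[
\frac1K\sum_{k>M}\frac1{c_*-\eps-\mu_k}\ge\frac1K\sum_k(y_k+\eps y_k^2)\ge\frac1Y+\frac\eps{Y^2}.
\]
Lemma~\ref{lem:shortfall}(b) and Chebyshev's inequality then give \eqref{eq:G2} already at the price $c_*-\eps$.
\end{proof}

\subsection{Evaluation of the constants}\label{app:constants}

\paragraph{The constant in Theorem~\ref{thm:lower}.}
Put $u=\sqrt{x/2}$.
The logarithm of the integrand defining $\alpha$ has derivative $-1+1/(2u(2-u))$ with respect to $x$, which is decreasing on $(0,0.6]$.
The integrand is thus log-concave, and its average over an interval is at least the geometric mean of its endpoint values.
At $x=0,0.1,\dots,0.6$, these values are at least
\[
0.25,\quad0.2867,\quad0.2887,\quad0.2848,\quad0.2780,\quad0.2695,\quad0.2602 .
\]
This gives $\alpha>0.166$.

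For $\theta\le0.6$, we have $\Gamma(\theta)>1.09$.
On $[0.6,2]$, the function $0.166\,\theta+(1-\theta)e^{-\theta}$ is convex.
At $\theta=1.356$, its value exceeds $0.1333$ and its derivative is less than $10^{-4}$ in absolute value.
It therefore exceeds $0.1332$ on the whole interval.
Since $1.6\,e^{-0.6}>0.878$, we obtain $\alpha\theta+\Gamma(\theta)>1.011$.

\paragraph{The constants in Theorem~\ref{thm:upper}.}
We reduce the suprema to the values in Table~\ref{tab:values}, each of which requires one evaluation of the integral $J$.
If $F''\ge-C$ on an interval of length $h$, then $F$ exceeds the larger endpoint value by at most $Ch^2/8$.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{llcccccccc}
\toprule
$(B,Y)=(0.36,0.9)$&$z$&1&1.1&1.2&1.3&1.4&1.6&2&\\
&$F_1$&0.968&0.976&0.978&0.976&0.970&0.951&0.892&\\
\midrule
$(B,Y)=(0.36,0.9)$&$z$&0&0.2&0.3&0.4&0.5&0.6&0.8&1\\
&$F_2$&0.900&0.960&0.973&0.978&0.977&0.972&0.951&0.923\\
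\midrule
$B=Y=0.45$&$z$&1&1.2&1.4&1.6&1.8&2&2.2&\\
&$F_1$&1.024&1.045&1.049&1.040&1.022&0.997&0.970&\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $F_1$ and $F_2$ at grid points.}\label{tab:values}
\end{table}

Write $\phi(u)=ue^{-u}$ and $\kappa=2BY$.
Then
\[
J(z)=\int_0^z\frac{\phi(z-v)}{\kappa+v}\,dv,
\qquad
J''(z)=\frac1{\kappa+z}+\int_0^z\frac{\phi''(z-v)}{\kappa+v}\,dv .
\]
Since $\phi$ increases on $[0,1]$, so does $F_1$.
The negative part of $\phi''$ has integral $1+e^{-2}$, and $\phi''\ge-1/e$ on $[1,\infty)$.
Also, $0\le\phi\le1/e$, $\int_0^\infty\phi=1$, and $1/(\kappa+v)$ is decreasing.
These facts give
\begin{equation}\label{eq:curv}
F_1''(z)\ge-\frac{1+e^{-2}}{2Y}-\frac1{2eB}\quad(z\ge1),
\qquad
J(z)\le\frac1e\log\Bigl(1+\frac e\kappa\Bigr).
\end{equation}

Take $(B,Y)=(0.36,0.9)$.
By \eqref{eq:curv}, $F_1''\ge-1.2$ on $[1,2]$ and $F_1<0.96$ on $[2,\infty)$.
The table then gives $F_1\le0.9795$ everywhere.
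The inequality $F_2\le F_1$ is equivalent to
\[
\Bigl(\frac59+\frac{0.36}z\Bigr)\frac{1-e^{-1.5z}}z\le\frac56 .
\]
The left side is decreasing and is less than $0.72$ at $z=1$, so the inequality holds for $z\ge1$.
On $[0,1]$, write
\[
F_2(z)=B+BJ(z)+\frac{(1+z)e^{-z}-e^{-2.5z}}{2Y}+B\int_1^{2.5}e^{-sz}\,ds .
\]
On this interval, $J''\ge1/(\kappa+z)+(\phi'(z)-1)/\kappa$.
Since the second derivative of $(1+z)e^{-z}$ is $-\phi'(z)$, we obtain $F_2''\ge-0.34-1.72\,e^{-2.5z}$.
Thus $F_2''\ge-2.1$ on $[0,0.3]$ and $F_2''\ge-1.2$ on $[0.3,1]$.
The table gives $F_2\le0.9795$ on $[0,1]$.

Finally, take $B=Y=0.45$, for which $F_2=F_1$.
By \eqref{eq:curv}, $F_1''\ge-1.7$ on $[1,2.2]$ and $F_1<1.0595$ on $[2.2,\infty)$.
The table gives $F_1\le1.0575$ on $[0,2.2]$, so the supremum is less than $1.06$.

\end{document}
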